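# A Short Proof of Simon's Characterization of Strong Learnability in the Statistical Query Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon [7] showed that a function class is strongly learnable from statistical queries exactly when its strong Statistical Query dimension is polynomially bounded. We give a short proof that uses only the Cauchy–Schwarz inequality, averaging and the pigeonhole principle. It covers real-valued targets and restricted query classes, and it needs no bound on the size of the target class. The resulting learner asks a number of queries that is quadratic in the dimension. An example shows that this exponent cannot be lowered.

## 1 Introduction

In Kearns' Statistical Query (SQ) model [5], a learner sees no examples of the target function and must rely on approximate values of expectations. For a fixed distribution, these can be taken to be correlations with the target [3]. Blum et al. [1] proved that weak learnability is governed by the SQ dimension, which counts almost orthogonal functions in the class. Yang [9] sharpened their lower bound by spectral methods.

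Simon [7] characterized strong learnability by the largest SQ dimension that a "nontrivial" subclass attains after its average has been subtracted. His proof passes through a halving complexity, several half-covering numbers, an eigenvalue bound and a simulation of queries by sampling. Three of its claims are deferred to a full version, and its upper bound contains the logarithm of the class size.

Feldman [4] and Szörényi [8] obtained simpler characterizations for concept classes by changing the dimension. Szörényi's, the simplest we know, counts concepts whose pairwise correlations are almost equal. Deducing Simon's theorem from it takes four arguments: an upper and a lower bound in terms of the new dimension, and a comparison of the two dimensions in each direction.

We prove Simon's theorem by a single cycle of implications:

> many queries are needed ⟹ many distant targets have almost equal correlations ⟹ Simon's dimension is large ⟹ many queries are needed.

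The last step is easy because Simon's dimension supplies its own adversary, namely the subtracted average. The counting argument from *weak* learning then suffices. It replaces two of the four arguments above: the lower bound for functions with almost equal correlations, and the extraction of such functions from a witness for Simon's dimension.

*Origin of the ideas:* The count in Lemma 1 is Szörényi's [8] (see also [6]). So are the consistent learner and its pigeonhole analysis in Lemma 4, which reappear in a more general setting in [2]. Lemma 2 is a comparison of the kind that Szörényi made between his dimension and Feldman's. Answering all queries according to one reference function follows Feldman [4, Theorem 3.2] and is implicit in Simon's use of shifts. Inequality (3) is one of Simon's deferred claims. Our contribution is the short route through these ideas, in the full generality of Simon's theorem, and the example in section 4.4. We use no earlier result without proving it.

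*Structure of the paper:* Section 2 describes the model. Section 3 recalls the weak SQ dimension and the count that goes with it. Section 4 states and proves the characterization and ends with the example.

## 2 Definitions and Notations

*Correlations:* Let $D$ be a probability distribution on a finite domain $X$. The *correlation* of $f,h:X\to\mathbb R$ is $\langle f,h\rangle:=\mathbb E_D[f(x)h(x)]$, and $\|f\|:=\langle f,f\rangle^{1/2}$. We fix a nonempty class $\mathcal F$ of *targets* and a class $\mathcal Q\supseteq\mathcal F$ of *query functions*. Either may be infinite. All functions in $\mathcal Q$ have norm at most 1, so the Cauchy–Schwarz inequality gives

$$|\langle h,v\rangle|\le\|v\|\qquad\text{for all } h\in\mathcal Q \text{ and } v:X\to\mathbb R. \tag{1}$$

The average of a finite nonempty class $\mathcal F'$ is denoted by $B_{\mathcal F'}$, and $\mathcal F'-g:=\{f-g: f\in\mathcal F'\}$. Throughout, $0<\varepsilon\le1$.

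*Statistical Learning Complexity:* Let $f_*\in\mathcal F$ be the unknown target. A *query* consists of a function $h\in\mathcal Q$ and a *tolerance* $\tau>0$. Any number within $\tau$ of $\langle h,f_*\rangle$ is a *legal* answer. We write $\mathrm{SLC}_{\mathcal F,\mathcal Q}(\tau,\gamma)$ for the least $q$ such that some learner, for every target and all legal answers, asks at most $q-1$ queries of tolerance at least $\tau$ and then outputs $h_*\in\mathcal Q$ with $\langle h_*,f_*\rangle\ge\gamma$. Computation is free.

*Strong Learnability:* A parameterized class $\mathcal F=\bigcup_n\mathcal F_n$ is *strongly learnable* with queries and hypotheses from $\mathcal Q=\bigcup_n\mathcal Q_n$ if, for some $\tau=\tau(n,\varepsilon)>0$, both $1/\tau$ and $\mathrm{SLC}_{\mathcal F_n,\mathcal Q_n}(\tau,1-\varepsilon)$ are bounded by a polynomial in $n$ and $1/\varepsilon$.

## 3 A Known Bound from Weak Learning

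**Definition 1 (Weak SQ Dimension).** *A sequence $u_1,\dots,u_d$ is* almost orthogonal *if $|\langle u_i,u_j\rangle|<1/(d-1)$ whenever $i\ne j$. The supremum of the lengths of such sequences in a class $\mathcal G$ is denoted by $\mathrm{SQDim}_{\mathcal G}$.*

One query can detect only a few members of such a sequence. We allow norm 2 because we shall apply this fact to differences.

**Lemma 1 ([8]).** *Let $u_1,\dots,u_d$ be almost orthogonal and of norm at most 2. For every $h\in\mathcal Q$ and $\alpha>0$, at most $5/\alpha^2$ indices $i$ satisfy $|\langle h,u_i\rangle|\ge\alpha$.*

*Proof.* Suppose that $k$ indices do. Let $v$ be the sum of the corresponding functions $\pm u_i$, each signed so as to correlate positively with $h$. In the expansion of $\|v\|^2$, each of the $k$ rows contributes at most 4 on the diagonal and at most 1 off the diagonal. By (1), $(k\alpha)^2\le\|v\|^2\le5k$. □

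## 4 Strong Learnability in the SQ Model

Both directions of the characterization turn on the average of a subclass:

- For the lower bound, the oracle answers as if this average were the target.
- For the upper bound, the learner keeps querying functions that could still be the target. If many of them receive nearly the same answer, subtracting their average makes them nearly orthogonal.

### 4.1 Central Definitions and Main Result

The following notions are those of [7].

**Definition 2 (Nontrivial Subclasses).** *A finite nonempty class $\mathcal F'\subseteq\mathcal F$ is $(\gamma,\mathcal Q)$-*nontrivial *if every $h\in\mathcal Q$ satisfies $\langle h,f\rangle\ge\gamma$ for fewer than half of the functions $f\in\mathcal F'$.*

**Definition 3 (Strong SQ Dimension).** *Let*

$$\mathrm{SQDim}^*_{\mathcal F,\mathcal Q}(\gamma):=\sup_{\mathcal F'}\ \mathrm{SQDim}_{\mathcal F'-B_{\mathcal F'}},$$

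*where the supremum is over the $(\gamma,\mathcal Q)$-nontrivial subclasses of $\mathcal F$ and equals 1 if there are none.*

**Theorem 1 ([7, Theorem 2]).** *Let all targets and query functions have norm at most 1. Then $\mathcal F=\bigcup_n\mathcal F_n$ is strongly learnable with queries and hypotheses from $\mathcal Q=\bigcup_n\mathcal Q_n$ if and only if $\mathrm{SQDim}^*_{\mathcal F_n,\mathcal Q_n}(1-\varepsilon)$ is bounded by a polynomial in $n$ and $1/\varepsilon$.*

*Targets of norm below 1:* Suppose that $\|f\|<1-\varepsilon$ for some target $f$ and some $\varepsilon$. By (1), no hypothesis reaches correlation $1-\varepsilon$ with $f$, so the class is not strongly learnable. For the same reason $\{f\}$ is $(1-\varepsilon,\mathcal Q)$-nontrivial, and the sequences $0,\dots,0$ show that the dimension is infinite. The theorem thus holds in this case, and it remains to treat targets of norm 1.

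As in [7], Definition 1 does not ask for distinct functions. If distinctness is required, all our lemmas and their proofs remain valid as written. The theorem must then be read with targets of norm 1, since the class consisting of the constant $1/2$ would have dimension 1 without being learnable.

### 4.2 A Lemma on Almost Equal Correlations

**Lemma 2.** *Let $f_1,\dots,f_m\in\mathcal F$ have norm 1. Assume that the correlations $\langle f_i,f_j\rangle$, $i\neq j$, are smaller than $1-4\varepsilon$ and lie in a common interval $[a,a+3/m]$. Then $m\le10d$, where $d:=\mathrm{SQDim}^*_{\mathcal F,\mathcal Q}(1-\varepsilon)$.*

*Proof.* Suppose that $m>10d$. The $f_i$ are distinct, because their pairwise correlations are below 1. Let $\mathcal F':=\{f_1,\dots,f_m\}$ and $g:=B_{\mathcal F'}$.

For $i\ne j$ we have $\|f_i+f_j\|^2<4-8\varepsilon\le(2-2\varepsilon)^2$. By (1), no $h\in\mathcal Q$ has correlation at least $1-\varepsilon$ with both $f_i$ and $f_j$. As $m>2$, the class $\mathcal F'$ is $(1-\varepsilon,\mathcal Q)$-nontrivial.

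The number $\langle f_i,g\rangle$ is the average of $\langle f_i,f_1\rangle,\dots,\langle f_i,f_m\rangle$. All these terms lie in $[a,a+3/m]$, except that $\langle f_i,f_i\rangle=1$ exceeds the others by at most 2. Hence $\langle f_i,g\rangle\in[a,a+5/m]$. Averaging over $i$ puts $\langle g,g\rangle$ in the same interval. So, for $i\ne j$,

$$|\langle f_i-g,f_j-g\rangle|\le|\langle f_i,f_j\rangle-\langle f_i,g\rangle|+|\langle g,g\rangle-\langle f_j,g\rangle|\le\frac{10}m<\frac1d .$$

Any $d+1$ members of $\mathcal F'-g$ are therefore almost orthogonal, contrary to the definition of $d$. □

### 4.3 Proof of the Main Result

Lemma 3 gives the direction "only if" of Theorem 1, and Lemma 4 gives the direction "if".

**Lemma 3.** *Let $q:=\mathrm{SLC}_{\mathcal F,\mathcal Q}(\tau,1-\varepsilon/4)$. Then*

$$\mathrm{SQDim}^*_{\mathcal F,\mathcal Q}(1-\varepsilon)\le\frac{5q}{\tau^2}+\frac{80}{\varepsilon^2}. \tag{2}$$

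*Proof.* Suppose not. Then there are a $(1-\varepsilon,\mathcal Q)$-nontrivial subclass $\mathcal F'$ with average $g$ and functions $f_1,\dots,f_d\in\mathcal F'$ such that the $u_i:=f_i-g$ are almost orthogonal and $d>5q/\tau^2+80/\varepsilon^2$. Note that $\|u_i\|\le2$. Every $h\in\mathcal Q$ has correlation below $1-\varepsilon$ with more than half of $\mathcal F'$, and at most 1 with the rest. Thus

$$\langle h,g\rangle\le1-\varepsilon/2\qquad\text{for all }h\in\mathcal Q. \tag{3}$$

Run an optimal learner for up to $q-1$ queries, answering each query function $h$ by $\langle h,g\rangle$. This answer is legal for the target $f_i$ unless $|\langle h,u_i\rangle|>\tau$. By Lemma 1, each answer is illegal for at most $5/\tau^2$ indices. So there are more than $80/\varepsilon^2$ indices $i$ for which all answers are legal.

The learner must therefore stop, with a hypothesis $h_*$ such that $\langle h_*,f_i\rangle\ge1-\varepsilon/4$ for all these $i$. By (3), they all satisfy $\langle h_*,u_i\rangle\ge\varepsilon/4$. But Lemma 1 allows at most $80/\varepsilon^2$ such indices. □

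**Lemma 4.** *Let all targets have norm 1, and let $m>10\cdot\mathrm{SQDim}^*_{\mathcal F,\mathcal Q}(1-\varepsilon)$ be an integer. Then*

$$\mathrm{SLC}_{\mathcal F,\mathcal Q}\left(\frac1m,\ 1-4\varepsilon-\frac2m\right)\le2m^2. \tag{4}$$

*Proof.* Let $\tau:=1/m$. In round $t$, the learner picks any $f_t\in\mathcal F$ that is consistent with the earlier answers $c_1,\dots,c_{t-1}$, meaning that

$$|\langle f_s,f_t\rangle-c_s|\le\tau\qquad\text{for all }s<t. \tag{5}$$

The target is always a possible choice. The learner queries $f_t$ with tolerance $\tau$ and receives $c_t$. If $c_t\ge1-4\varepsilon-\tau$, it outputs $f_t$, which then has the required correlation with the target. Otherwise the round *fails*.

The answers of failed rounds lie in $[-1-\tau,1-\tau)$. Divide this range into $2m$ intervals of length $\tau$, and suppose that one of them contains the answers of $m$ failed rounds. By (5), the $m$ functions queried in these rounds have pairwise correlations that are smaller than $1-4\varepsilon$ and lie in a common interval of length $3\tau$. This contradicts Lemma 2.

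Hence at most $2m(m-1)$ rounds fail. Counting the last query and the hypothesis, we obtain $2m(m-1)+2\le2m^2$. □

*Proof of Theorem 1.* If $\mathcal F$ is strongly learnable, apply (2) with $\tau=\tau(n,\varepsilon/4)$. The right-hand side is polynomially bounded in $n$ and $1/\varepsilon$.

Conversely, let the dimension be polynomially bounded. As noted in section 4.1, all targets then have norm 1. Apply (4) with $\varepsilon/8$ in place of $\varepsilon$ and with

$$m:=10\cdot\mathrm{SQDim}^*_{\mathcal F_n,\mathcal Q_n}(1-\varepsilon/8)+\lceil4/\varepsilon\rceil .$$

This gives $\mathrm{SLC}_{\mathcal F_n,\mathcal Q_n}(1/m,1-\varepsilon)\le2m^2$, and $m$ is polynomially bounded. □

### 4.4 Sharpness of the Bounds

The proof of the theorem is complete, and we close by comparing its bounds with those of [7]. Let $d:=\mathrm{SQDim}^*_{\mathcal F,\mathcal Q}(1-\varepsilon)$. When $\varepsilon^2d\ge640$, Simon obtains $\mathrm{SLC}_{\mathcal F,\mathcal Q}(\tau,1-\varepsilon/4)\ge\tau^2d/40$, whereas (2) gives $7\tau^2d/40$.

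For general $\mathcal Q$, his learner uses $O(d^3\log|\mathcal F|)$ queries of tolerance $\Theta(1/d)$. This drops to $O(d\log|\mathcal F|)$ if $\mathcal Q$ contains all functions $f-B_{\mathcal F'}$. The learner of Lemma 4 uses $O(d^2)$ such queries for every $\mathcal Q$, at the price of a factor 4 in $\varepsilon$. The next result shows that the pigeonhole step is not wasteful.

**Proposition 1.** *For every integer $L\ge2$, there is a class $\mathcal F$ of $\pm1$-valued functions such that, for $\mathcal Q=\mathcal F\cup-\mathcal F$, all $\tau>0$ and all $0<\gamma\le1$,*

$$\mathrm{SQDim}^*_{\mathcal F,\mathcal Q}(\gamma)\le4L\qquad\text{and}\qquad\mathrm{SLC}_{\mathcal F,\mathcal Q}(\tau,\gamma)\ge\gamma L(L-1).$$

*Proof.* Take the complete $L$-ary tree of depth $L$. An instance consists of a level $t\in\{1,\dots,L\}$ and a sign for every node, and $D$ is uniform. For each leaf $w$, let $f_w$ return the sign of the node at depth $t$ on the path to $w$. Then $\langle f_w,f_z\rangle=p(w,z)/L$, where $p(w,z)$ is the depth of the lowest common ancestor of $w$ and $z$.

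Suppose that, for some $g$, an almost orthogonal sequence of functions $f_w-g$ has more than $4L$ terms. Its pairwise correlations are below $1/(4L)$ in absolute value, so the leaves $w,w',z,z'$ in any four different positions satisfy

$$p(w,w')-p(w,z')-p(z,w')+p(z,z')=L\,\langle f_w-f_z,\ f_{w'}-f_{z'}\rangle<1. \tag{6}$$

Choose two positions whose leaves $w,w'$ have a lowest common ancestor $v$ of maximal depth. If two further positions held leaves $z,z'$ outside the subtree of $v$, then $p(w,w')$ would exceed the larger of the two subtracted terms in (6), and $p(z,z')$ would be at least the smaller. This contradicts (6). Hence the subtree of $v$ contains the leaves of at least $4L$ positions.

If $v$ were an inner node, two of these positions would share a child of $v$, contrary to maximality. So $v$ is a repeated leaf, and $\|f_v-g\|^2<1/(4L)$. Now let $g=B_{\mathcal F'}$, and let $e$ equal $\sqrt L\,f_v$ on level $L$ and 0 on the other levels. Then $\|e\|=1$, $\langle e,f_v\rangle=1/\sqrt L$, and $e$ is orthogonal to all other targets. A nontrivial $\mathcal F'$ has at least two members, so $\|f_v-g\|\ge\langle e,f_v-g\rangle\ge1/(2\sqrt L)$. This contradiction proves the first inequality.

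For the second, suppose that a learner succeeds with $q<\gamma L(L-1)$ functions, its hypothesis being treated as a last query. The oracle keeps a current node $v$, initially the root. On a query $\pm f_w$, it marks the child of $v$ on the path to $w$, if there is one. When only one unmarked child remains, that child becomes the current node.

Each move takes at least $L-1$ queries, so the depth of $v$ stays below $\gamma L$. No queried leaf lies in the subtree of an unmarked child of $v$. All leaves in these subtrees therefore have the same correlation with each query so far, and the oracle answers with this common value. Its absolute value is at most $\mathrm{depth}(v)/L<\gamma$. So the hypothesis fails for each of these targets. □

For this class, Lemma 4 with $\varepsilon=1/10$ and $m=40L+1$ reaches correlation $1/2$ with $O(L^2)$ queries, and Proposition 1 shows that $\Omega(L^2)$ are needed at any tolerance. The exponent 2 in (4) is therefore optimal.
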